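# Virtual Nodes and the Limits of Path Complex Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Path Weisfeiler–Lehman (PWL) test colours the simple paths of length at most $d$ in a graph and is stronger than colour refinement. We ask how far longer paths and global connections can push it. After adding $h$ distinctly labelled virtual nodes, we determine, for all $h\ge0$ and $d\ge3$, the graphs $F$ for which the test determines the homomorphism counts of every subdivision of $F$. Put $s=\max\{1,\min\{h,\lfloor d/2\rfloor\}\}$. These are the graphs of treewidth at most $s-1$ if $d=2s$, and the minors of the Cartesian product of a tree and $K_s$ if $d>2s$. For $k\ge2$, the test is at least as strong as $k$-dimensional folklore WL exactly when $h\ge k+1$ and $d\ge2k+2$. For the test without virtual nodes, we deduce that no family of homomorphism counts lies between order 5 and order $d$, for any $d\ge5$. These results concern faces obtained by deleting an end of a path. When interior deletions are also allowed, we prove a lower bound that is weaker by one virtual node.

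## 1 Introduction

Path Complex Message Passing (PCMP; Anonymous) predicts molecular properties by exchanging messages between a simple path and the two paths obtained by deleting one of its ends. Its combinatorial power is measured by the PWL test. The PCMP paper proves that PWL strictly improves on the Weisfeiler–Lehman (WL) test. It also gives a pair of graphs that PWL separates and simplicial WL does not.

There are two natural ways to strengthen these results. The first is to raise the *order* $d$, the largest path length. No fixed order suffices on its own, because short paths cannot tell one long ring from two. The second is to add *virtual nodes* adjacent to every vertex. The diameter then drops to at most two, and a short path can contain vertices that were far apart.

We determine what the two changes achieve together on ring systems whose rings may be arbitrarily large. A simple path visits each virtual node at most once, and no fixed increase in the order compensates for this. The contributions are:

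1. **An exact classification.** For $h\ge0$ distinctly labelled virtual nodes and order $d\ge3$, we find all graphs whose subdivisions are all counted (Theorem 3.4). For $h\ge1$ this class stops growing at order $2h+1$, where it consists of the graphs of *largeur d'arborescence* at most $h$.
2. **The exact cost of higher-order WL.** For $k\ge2$, matching $k$-dimensional folklore WL ($k$-FWL) takes $k+1$ such nodes and order $2k+2$. With only $k$ virtual nodes, the required order grows linearly with the number of vertices (Theorem 3.5).
3. **A consequence for the original test.** For $d\ge5$, no family of homomorphism counts is both determined by order $d$ and at least as strong as order 5 (Theorem 3.6).

All results concern graph structure and vertex labels, without geometric features.

## 2 Related Work

**Path-Based and Topological Networks.** Bodnar et al. (2021a; 2021b) introduced cellular and simplicial WL. Truong & Chin (2024) introduced a PWL test that also permits interior deletions, and compared it with cellular WL using cyclic shifts of rings. Michel et al. (2023) study a different aggregation over simple paths. Virtual nodes appear in Gilmer et al. (2017). We know of no earlier lower bound for PWL with virtual nodes.

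**Homomorphism Expressivity.** Dvořák (2010) and Dell et al. (2018) showed that $k$-FWL is equivalent to counting homomorphisms from graphs of treewidth at most $k$. Neuen (2024) proved that it counts no other graphs. Zhang et al. (2024) obtained such descriptions for subgraph networks and for the local higher-order networks of Morris et al. (2020). These are the closest precedents for our classification. Like Neuen, we combine a robber strategy with the parity graphs of Cai et al. (1992), in the form given by Roberson (2022). Our upper bound simulates the coordinatewise neighbour sums of Morris et al.

**Width Parameters.** The largeur d'arborescence is due to Colin de Verdière (1998). Mescoff et al. (2023) characterized it by tight brambles, in analogy with the treewidth duality of Seymour & Thomas (1993). We use both dualities.

## 3 Path Complex Message Passing with Virtual Nodes

### 3.1 The Test

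Graphs are finite and simple unless stated otherwise. The length of a path is its number of edges.

**Definition 3.1 (PWL of order $d$).** The *cells* of a vertex-labelled graph are its simple paths of length at most $d$, each identified with its reverse. The *faces* of a cell of positive length arise by deleting its first or last vertex, and the cell is a *coface* of each. Vertices start with their labels, and all other cells start with one further colour. Each round hashes the colour of a cell $\sigma$ with four multisets:

- the colours of its faces;
- the colours of its cofaces;
- the colour pairs of $(\tau,\delta)$, where $\delta$ is a coface of $\sigma$ and $\tau\ne\sigma$ is a face of $\delta$;
- the colour pairs of $(\tau,\delta)$, where $\delta$ is a face of $\sigma$ and $\tau\ne\sigma$ is a coface of $\delta$.

We write $X\equiv_dY$ if every stable colour on $X\sqcup Y$ occurs equally often in $X$ and in $Y$.

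For unlabelled graphs this is the test of the PCMP paper, truncated at order $d$.

**Definition 3.2 (Virtual nodes).** For an unlabelled graph $G$, the graph $G^{+h}$ has $h$ further vertices, pairwise non-adjacent and adjacent to all of $G$. Each has its own label. The vertices of $G$ are called *ordinary* and share one other label.

**Definition 3.3 (Counted skeletons).** Let $\hom(B,G)$ be the number of homomorphisms $B\to G$. The test with parameters $(h,d)$ *counts* $B$ if $G^{+h}\equiv_dH^{+h}$ always implies $\hom(B,G)=\hom(B,H)$. A *subdivision* of $F$ replaces its edges by paths of arbitrary positive lengths. Let $\mathcal S(h,d)$ be the class of graphs all of whose subdivisions are counted.

We write $\operatorname{tw}$ for treewidth. The largeur d'arborescence $\operatorname{la}(F)$ is the least $s\ge1$ such that $F$ is a minor of $T\square K_s$ for some tree $T$.

### 3.2 Main Results

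**Theorem 3.4.** *Let $h\ge0$, $d\ge3$ and $s=\max\{1,\min\{h,\lfloor d/2\rfloor\}\}$. Then*
$$
\mathcal S(h,d)=\begin{cases}\{F:\operatorname{tw}(F)\le s-1\}&\text{if }d=2s,\\ \{F:\operatorname{la}(F)\le s\}&\text{if }d>2s.\end{cases}
$$
*For $F\notin\mathcal S(h,d)$, the failure is witnessed by graphs $G,H$ with $4d|E(F)|+O_F(1)$ vertices.*

**Theorem 3.5.** *Let $k\ge2$, $h\ge0$ and $d\ge3$. The relation $G^{+h}\equiv_dH^{+h}$ always implies $k$-FWL equivalence of $G$ and $H$ if and only if $h\ge k+1$ and $d\ge2k+2$. Otherwise there are counterexamples with $O_k(d)$ vertices.*

For a graph class $\mathcal F$, write $X\equiv_{\mathcal F}Y$ if $\hom(F,X)=\hom(F,Y)$ for all $F\in\mathcal F$.

**Theorem 3.6.** *Let $d\ge5$. There is no class $\mathcal F$ such that, for all unlabelled graphs,*
$$X\equiv_dY\ \Longrightarrow\ X\equiv_{\mathcal F}Y\ \Longrightarrow\ X\equiv_5Y.$$
*In particular, $\equiv_d$ is not of the form $\equiv_{\mathcal F}$.*

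The last theorem concerns the variant of Truong & Chin. We do not claim that it is tight.

**Theorem 3.7.** *Suppose that every path obtained by deleting one vertex is a face. Let $d\ge3$. If $\operatorname{la}(F)>h+1$, some subdivision of $F$ is not counted with parameters $(h,d)$. If $k\ge2$ and $h<k$, the test fails to separate some pair that $k$-FWL separates.*

The lower bounds rest on the fact that virtual nodes cut a path into at most $h+1$ pieces. For $h\ge1$, no piece can travel far while all $h+1$ are present. For the upper bounds, $s$ virtual nodes join $s$ ordinary vertices into a cycle. Cancellation of colour multisets rotates this cycle, so any of the ordinary vertices can be replaced. Full proofs are in the appendices.

## 4 Examples

Table 1: The class $\mathcal S(h,d)$ for small $h$.

| | $d=3,4$ | $d=5$ | $d=6$ | $d=7$ | $d=8$ | $d\ge9$ |
|---|---|---|---|---|---|---|
| $h\le1$ | forests | forests | forests | forests | forests | forests |
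| $h=2$ | forests | la ≤ 2 | la ≤ 2 | la ≤ 2 | la ≤ 2 | la ≤ 2 |
| $h=3$ | forests | la ≤ 2 | tw ≤ 2 | la ≤ 3 | la ≤ 3 | la ≤ 3 |
| $h=4$ | forests | la ≤ 2 | tw ≤ 2 | la ≤ 3 | tw ≤ 3 | la ≤ 4 |

Cycles of all lengths are counted exactly when $h\ge2$ and $d\ge5$. All subdivisions of $K_4$, a family that includes the carbon skeleton of adamantane, are counted exactly when $h\ge3$ and $d\ge7$. At order 3, which the PCMP model uses, $\mathcal S(h,3)$ is the class of forests for every $h$.

## 5 Conclusion

For families of all subdivisions of a graph, path length and virtual nodes are separate resources, and Theorem 3.4 gives the exact amount of each that is needed. The theorem does not classify the individual graphs that PWL counts. By Theorem 3.6, from order 5 onward even that list would not describe the power of the original test.

## References

- Anonymous. Path complex message passing for molecular property prediction. Manuscript under review.
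- C. Bodnar et al. Weisfeiler and Lehman go cellular: CW networks. *NeurIPS*, 2021a.
- C. Bodnar et al. Weisfeiler and Lehman go topological: Message passing simplicial networks. *ICML*, 2021b.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- Y. Colin de Verdière. Multiplicities of eigenvalues and tree-width of graphs. *J. Combin. Theory B* 74, 1998.
- H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.
- Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.
- J. Gilmer et al. Neural message passing for quantum chemistry. *ICML*, 2017.
- L. Hella. Logical hierarchies in PTIME. *Inform. and Comput.* 129, 1996.
- G. Mescoff, C. Paul, D. M. Thilikos. The mixed search game against an agile and visible fugitive is monotone. *Discrete Math.*, 2023. arXiv:2204.10691.
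- G. Michel et al. Path neural networks: Expressive and accurate graph neural networks. *ICML*, 2023.
- C. Morris, G. Rattan, P. Mutzel. Weisfeiler and Leman go sparse. *NeurIPS*, 2020.
- D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded treewidth. *STACS*, 2024.
- D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.
- P. D. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B* 58, 1993.
- Q. Truong, P. Chin. Weisfeiler and Lehman go paths: Learning topological features via path complexes. *AAAI*, 2024.
- B. Zhang et al. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. *ICLR*, 2024.

## A Preliminaries

### A.1 Cited Results

A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge. It is *tight* if its members have at least two vertices and any two disjoint members are joined by two distinct edges. Its *order* is the least size of a vertex set meeting every member. Let $t,k\ge1$.

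1. If $\operatorname{tw}(F)>t$, then $F$ has a bramble of order greater than $t+1$ (Seymour & Thomas, 1993).
2. If $\operatorname{la}(F)>t$, then $F$ has a tight bramble of order greater than $t$ (Mescoff et al., 2023, Theorem 1).
3. Two graphs are $k$-FWL equivalent if and only if Duplicator wins the bijective $(k+1)$-pebble game on them (Cai et al., 1992; Hella, 1996). This holds if and only if they have equal homomorphism counts from all graphs of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018). Here 1-FWL is colour refinement.

### A.2 Path Colourings

Call a colouring of the cells of $X\sqcup Y$ *equitable* if it refines the initial colouring and the colour of each cell determines the multisets of its face colours and coface colours. By induction through faces, such a colour determines the length of the cell and the set of labels on it.

**Lemma A.1.** *For $d\ge1$, the relation $X\equiv_dY$ is preserved by lowering $d$, by forgetting labels, by labelling vertices with their degrees, and by deleting all vertices with a given label.*

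*Proof.* The stable colouring is equitable. By induction, any equitable colouring refines every round, since the last two multisets of Definition 3.1 are computed from faces and cofaces. So $X\equiv_dY$ exactly when some equitable colouring has equal histograms. Each listed operation retains a union of stable colour classes, on which the old colouring is still equitable. ∎

From now on paths are oriented, and a path has the colour of its cell. An *extension* appends one vertex at the left or right end.

**Lemma A.2.** *Let $\sim$ be a relation between paths of $X$ and paths of $Y$ of equal length at most $d$. Suppose that:*

1. *the empty paths are related, and related vertices have equal labels;*
2. *deleting both first vertices, or both last vertices, preserves $\sim$;*
3. *for related paths with at most $d$ vertices, and for either end, some bijection between their extensions at that end pairs related paths.*

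*Then $X\equiv_dY$.*

*Proof.* We show by induction on the round that related paths have equal colours. The cofaces of a vertex are its right extensions. The cofaces of a longer path are its left and right extensions, and these are distinct cells. So related paths have equal multisets of face colours and of coface colours in the current round. Apply this also to their paired cofaces and faces, and cancel one copy of the colour of the path itself. This shows that the other two multisets agree, completing the induction.

Iterating condition 3 from the empty paths gives a colour-preserving bijection between the paths of each length. Hence the histograms agree. ∎

## B The Lower Bound

### B.1 Refuges

**Definition B.1.** For $t\ge1$, a *$t$-refuge* of $F$ assigns to each $A\subseteq V(F)$ with $|A|\le t$ the vertex set $C(A)$ of a component of $F-A$, so that
$$C(A)\cap C(A')\ne\emptyset\qquad\text{whenever }|A\cup A'|\le t+1.$$
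This implies *monotonicity*: if $A'\subseteq A$, then $C(A)\subseteq C(A')$. The refuge is *strong* if the assignment of components extends monotonically to sets of size $t+1$.

Let $F_k$ consist of a clique $c_0,\dots,c_k$ and, for each pair $\{i,j\}$, a further vertex $m_{ij}$ adjacent to $c_i$ and $c_j$.

**Lemma B.2.** *If $\operatorname{tw}(F)>t$, then $F$ has a strong $t$-refuge. If $\operatorname{la}(F)>t$, then $F$ has a $t$-refuge. The graph $F_k$ has a $k$-refuge.*

*Proof.* Given a bramble of order greater than $|A|$, the members avoiding $A$ lie in one component $C(A)$ of $F-A$. This assignment is monotone. Under the first hypothesis it is defined for $|A|\le t+1$, and $C(A\cup A')\subseteq C(A)\cap C(A')$.

Under the second hypothesis, use a tight bramble of order greater than $t$. By monotonicity it suffices to treat sets $A=M\cup\{u\}$ and $A'=M\cup\{v\}$ of size $t$. Choose members $Z$ avoiding $A$ and $Z'$ avoiding $A'$. If they intersect, we are done. Otherwise two edges join them, so there is an edge $xy$ with $x\in Z$, $y\in Z'$ and $(x,y)\ne(v,u)$. If $y\ne u$, then $y\in C(A)\cap C(A')$. If $x\ne v$, then $x$ lies in this intersection.

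For $F_k$, let $C(A)$ be the component containing the clique vertices outside $A$. Suppose $|A\cup A'|\le k+1$. A clique vertex outside $A\cup A'$ lies in both components. If there is none, then $A\cup A'$ is the clique. Choose $c_i\notin A$ and $c_j\notin A'$. Then $i\ne j$, and $m_{ij}$ lies in both components. ∎

**Proposition B.3.** *Let $d\ge3$, and let $B$ be obtained by replacing every edge of $F$ by a path of length $2d+1$. Suppose that either*

*(a) $F$ has a $t$-refuge and $\min\{h,\lfloor d/2\rfloor\}\le t$, or*

*(b) $F$ has a strong $t$-refuge and $d=2t+2$.*

*Then there are graphs $G,H$ with $4d|E(F)|+O_F(1)$ vertices such that $G^{+h}\equiv_dH^{+h}$ and $\hom(B,G)\ne\hom(B,H)$.*

The rest of this appendix proves the proposition.

### B.2 Safe Regions

A possibly empty walk $W$ in $B^{+h}$ is *admissible* if it has length at most $d$ and repeats no virtual node. Its *pieces* are its maximal non-empty subwalks in $B$. There are at most $\min\{h,\lfloor d/2\rfloor\}+1$ of them. Write $B-W$ for $B$ with the vertices of the pieces deleted.

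For $v\in V(F)$, the *star* of $v$ consists of $v$ and the interior vertices of the subdivided edges at $v$. Equivalently, it is the ball of radius $2d$ about $v$ in $B$. For $p\in V(B)$, let $\nu(p)$ be the nearest vertex of $F$, which is at distance at most $d$. A piece containing $p$ therefore lies in the star of $\nu(p)$.

A *cover* of $W$ chooses, for each piece, a vertex of $F$ whose star contains it. Let $A$ be the set of chosen vertices. Vertices of $F-A$, and subdivided edges between them, avoid $W$. Hence $C(A)$, when defined, lies in one component of $B-W$.

We define a non-empty set $R(W)\subseteq V(B-W)$ whenever $W$ has at most $t+1$ pieces.

- **At most $t$ pieces.** Let $R(W)$ be the component of $B-W$ containing $C(A)$. This does not depend on the cover: changing the choice for one piece gives a set $A'$ with $|A\cup A'|\le t+1$, so $C(A)$ meets $C(A')$.
- **Exactly $t+1$ pieces.** Number the pieces $0,\dots,t$. Let $p_0$ be the last vertex of piece $0$, and let $p_i$ be the first vertex of piece $i$ for $i\ge1$. Put $v_i=\nu(p_i)$. In case (a), set
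$$R(W)=C(\{v_0,\dots,v_{t-1}\})\cap C(\{v_1,\dots,v_t\}).$$
In case (b), set $R(W)=C(\{v_0,\dots,v_t\})$, which is contained in this intersection.

**Lemma B.4.** *Let $W$ have at most $t+1$ pieces, and obtain $W'$ by deleting an end vertex. Then $R(W)\subseteq R(W')$. Moreover, either $R(W)=R(W')$ or $R(W')$ is a component of $B-W'$.*

*Proof.* If $W'$ has $t+1$ pieces, then $p_0,\dots,p_t$ are unchanged, because there are at least two pieces. So $R(W)=R(W')$.

Otherwise $R(W')$ is a component by definition. If $W$ has at most $t$ pieces, a cover of $W$ restricts to a cover of $W'$. The inclusion then follows from monotonicity and $B-W\subseteq B-W'$. If $W$ has $t+1$ pieces, its first or last piece has vanished. Then $v_1,\dots,v_t$ or $v_0,\dots,v_{t-1}$ is a cover of $W'$, which again gives the inclusion. ∎

### B.3 The Two Graphs

We use the construction and counting argument of Roberson (2022). For $U\subseteq V(B)$, the graph $B_U$ has vertices $(w,S)$, where $S$ is a set of edges at $w$ and $|S|$ is odd exactly when $w\in U$. Vertices $(w,S)$ and $(w',S')$ are adjacent if $ww'\in E(B)$ and this edge belongs to both or neither of $S,S'$. Let $\pi(w,S)=w$, and write $B_r$ for $B_{\{r\}}$.

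Fix $r_0\in C(\emptyset)$, and put $G=B_\emptyset$ and $H=B_{r_0}$. Each of the $2d|E(F)|$ subdivision vertices has two preimages, which gives the stated size. We need two properties.

- The graphs $G$ and $B_r$ coincide outside $\pi^{-1}(r)$.
- Given a path from $r'$ to $r$ in $B$, toggling its edges in the sets $S$ at its vertices is a $\pi$-preserving isomorphism $B_{r'}\to B_r$. It fixes every vertex not lying over that path.

The lifts of a homomorphism $\psi:B\to B$ to $H$ are the solutions of a linear system over $\mathbb F_2$. The lifts to $G$ are the solutions of the associated homogeneous system, so there are at least as many. The identity lifts to $G$ by taking all sets empty. A lift of the identity to $H$ would be an edge set with exactly one vertex of odd degree, which is impossible. Thus $\hom(B,G)>\hom(B,H)$.

### B.4 Proof of Equivalence

Extend $\pi$ and all isomorphisms by the identity on virtual nodes. A path of length at most $d$ projects to an admissible walk. For a path $P$ of $G^{+h}$ whose projection has at most $t+1$ pieces, define
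$$P\sim Q\iff Q=\theta(P)\text{ for some }r\in R(\pi P)\text{ and some $\pi$-preserving isomorphism }\theta:B_r\to H.$$
This makes sense because $P$ avoids $\pi^{-1}(r)$. Condition 1 of Lemma A.2 holds, with $r_0$ and the identity relating the empty paths. Condition 2 follows from Lemma B.4.

For condition 3, let $(r,\theta)$ witness $P\sim Q$, and put $W=\pi P=\pi Q$. We match the right extensions over each vertex $w$ of $B^{+h}$ separately. The argument at the left end is the same. If $Ww$ is not admissible, neither path has such an extension.

Suppose that $Ww$ is admissible with at most $t+1$ pieces. We claim that the witness can be chosen with $r\in R(Ww)$. This is clear if $R(Ww)=R(W)$. Otherwise, by Lemma B.4, any $r'\in R(Ww)$ is joined to $r$ in $B-W$. Composing $\theta$ with the toggling isomorphism along a joining path gives a witness at $r'$ that still sends $P$ to $Q$.

For this witness $r\ne w$. So $\theta$ maps the fibre of $G^{+h}$ over $w$ bijectively to that of $H^{+h}$. It preserves adjacency to the last vertex and membership in the path. It therefore pairs the extensions over $w$, and witnesses that paired extensions are related. This completes case (a), where no admissible walk has more than $t+1$ pieces.

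In case (b), an admissible walk may have $t+2$ pieces. It then has length exactly $d$, and its pieces are single vertices separated by single virtual nodes. Declare two paths over such a walk related when both corresponding pairs of faces are related. Condition 2 still holds, and these paths need no extensions.

It remains to match extensions that create such a path. Here
$$P=x_0b_1x_1\cdots x_tb_{t+1},$$
where the $b_i$ are virtual, and $w\in V(B)$. Let $P',Q'$ be $P,Q$ with their first vertices deleted.

- **If $w$ does not occur in $W$,** every vertex over $w$ extends both $P$ and $P'$, and likewise for $Q$ and $Q'$. Use the bijection already constructed for $P'\sim Q'$.
- **If $w$ occurs in $W$,** use $\theta$ on the vertices over $w$ outside $P$. For such a vertex $x$, the $t+1$ single-vertex pieces of $\pi(P'x)$ all occur in $W$. Monotonicity gives $r\in R(W)\subseteq R(\pi(P'x))$, so $P'x\sim Q'\theta(x)$.

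In both cases the paired extensions have related faces. Lemma A.2 now proves Proposition B.3. ∎

## C The Upper Bound

**Proposition C.1.** *Let $2\le s\le h$ and $d\ge2s$, and suppose that $G^{+h}\equiv_dH^{+h}$. Then $G$ and $H$ are $(s-1)$-FWL equivalent. If $d>2s$, then $\hom(F,G)=\hom(F,H)$ whenever $\operatorname{la}(F)\le s$.*

We keep these hypotheses throughout this appendix. Colours are stable colours on the disjoint union.

### C.1 Orienting and Rotating Paths

The test identifies a path with its reverse, so we must first recover orientations. The *word* of a path is its sequence of labels. Each virtual label occurs at most once, so a word with two virtual labels is not a palindrome. Write $P\approx Q$ if the two paths have the same word and the same colour.

**Lemma C.2.** *The colour of a path determines its word up to reversal.*

*Proof.* This is clear for vertices. For a longer path, by induction, the colour determines the words of the two faces up to reversal. These determine:

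- which virtual nodes occur;
- the distance of each to the nearer end, which is zero if one face omits it, and otherwise one more than the smaller of its two values in the faces;
- the distance between any two of them, which is read from a face containing both, or else equals the length.

If no virtual node is off-centre, the word is determined. Otherwise orient the path so that a chosen off-centre node $a$ lies in the first half. Any other virtual node has at most two possible positions, which are mirror images. If they are distinct, their distances from $a$ differ. ∎

**Lemma C.3.** *Let $P\approx Q$ have a word that is not a palindrome.*

**(D)** *Deleting both first vertices, or both last vertices, preserves $\approx$.*

**(E)** *If the length is less than $d$, some bijection between their right extensions preserves $\approx$.*

**(R)** *Suppose that the length is less than $d$, at least two virtual nodes occur, and exactly one end is virtual. Then moving the first vertex of each path to its end preserves $\approx$.*

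*Proof.* Let $w$ be the word. The words of the two faces agree up to reversal only if $w$ is a palindrome. The same holds for $w\alpha$ and $\beta w$, for any labels $\alpha,\beta$. By Lemma C.2, colours thus tell the two faces apart, tell right extensions from left ones, and determine the appended label. Equitability gives (D) and (E).

For (R), first let $P=aP'$ and $Q=aQ'$ with $a$ virtual. By (D), $P'\approx Q'$. Both ends of $P'$ are ordinary, so its cofaces containing $a$ are exactly the two cells $aP'$ and $P'a$. The same holds for $Q'$. The two multisets of colours agree, and cancelling the common colour of $P$ and $Q$ gives $P'a\approx Q'a$.

Now let $P=xP'$ and $Q=yQ'$ with $x,y$ ordinary. The path $P'$ contains two virtual nodes and ends in one. By (D) and (E), the right extensions of $P'$ and $Q'$ have equal multisets of $\approx$-classes. Apply (E) to $P,Q$, and then (D) to their extensions. This shows that the submultisets obtained by appending vertices outside $P$ and outside $Q$ also agree. The only remaining extensions are $P'x$ and $Q'y$, so $P'x\approx Q'y$. ∎

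### C.2 Good Partial Maps

A partial injection $f$ from $V(G)$ to $V(H)$, with domain of size $m\le s$, is *good* if it is empty or if
$$b_1x_1\cdots b_mx_m\ \approx\ b_1f(x_1)\cdots b_mf(x_m)\tag{1}$$
for some enumeration $x_1,\dots,x_m$ of its domain and some distinct virtual nodes $b_i$. For $m\ge2$, two applications of (R) shift (1) cyclically. So any element of the domain can be placed last.

**Lemma C.4.** *Let $f$ be good, with domain of size $m$.*

1. *Every restriction of $f$ is good.*
2. *The map $f$ preserves adjacency and non-adjacency.*
3. *If $m<s$, there is a bijection $g:V(G)\to V(H)$ extending $f$ such that $f\cup\{v\mapsto g(v)\}$ is good for every $v$.*
4. *If $m=s$, $d>2s$ and $u\in\operatorname{dom}f$, there is a bijection $g:N_G(u)\to N_H(f(u))$ such that removing $u$ from $f$ and adding $v\mapsto g(v)$ gives a good map for every $v\in N_G(u)$.*

*Proof.* 1. For $m\ge2$, place the unwanted element last and apply (D) twice. The case $m\le1$ is trivial.

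2. By part 1, restrict to two elements, witnessed by a path $bxb'x'$. This path has $\deg_G(x')-\mathbf 1[xx'\in E(G)]$ ordinary right extensions. A path witnessing the restriction to $x'$ has $\deg_G(x')$. By (E), both numbers are the same in $H$.

3. Choose an unused virtual node $b$. If $m\ge1$, apply (E) to append $b$, and again to append an ordinary vertex. This defines $g$ outside the domain of $f$. If $m=0$, the two copies of $b$ have equal colours, because the histograms agree and the label is unique. A colour-preserving bijection of their cofaces gives $g$.

4. Place $u$ last. For neighbours $v$ in the domain, put $g(v)=f(v)$ and use parts 1 and 2. For the other neighbours, (E) gives a bijection such that $b_1x_1\cdots b_suv$ is $\approx$-equivalent to its counterpart in $H^{+h}$. This path has length $2s<d$. Applying (R) $2s-1$ times turns it into
$$u\,v\,b_1x_1\cdots b_{s-1}x_{s-1}b_s.$$
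Delete $u$ by (D) and apply (R) once more. The result is $b_1x_1\cdots b_{s-1}x_{s-1}b_sv$, as required. ∎

### C.3 Counting Homomorphisms

*Proof of Proposition C.1.* Parts 1–3 of Lemma C.4 form a winning strategy for Duplicator in the bijective $s$-pebble game. This gives the first assertion.

Let $d>2s$. Call $\mathbf x\in V(G)^s$ and $\mathbf y\in V(H)^s$ *matched* if $x_i\mapsto y_i$ is a well-defined good map. Call a function on $V(G)^s\sqcup V(H)^s$ *invariant* if it agrees on matched tuples. Constants and the indicators of equality and adjacency of two coordinates are invariant. So are products of invariant functions.

Summing coordinate $i$ over all vertices preserves invariance: restrict the good map to the other coordinates and use part 3. Summing coordinate $i$ over the neighbours of $x_i$ also preserves invariance. If the entries are distinct, this is part 4. Otherwise the domain has size less than $s$, and we use part 3 followed by parts 2 and 1.

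Let $F$ be a non-empty minor of $T\square K_s$. Since the product is connected, we may enlarge the branch sets until they partition it. Give each edge inside a branch set the condition "equal". For each edge of $F$, give one edge representing it the condition "adjacent". Homomorphisms from $F$ then correspond to maps from $V(T)\times\{1,\dots,s\}$ that satisfy all conditions.

Root $T$. Let $\Phi_z(\mathbf x)$ count the valid maps on the subtree at $z$ that take the value $\mathbf x$ over $z$. This function is a product of equality and adjacency indicators with one factor for each child $z'$. That factor arises from $\Phi_{z'}$ by treating each coordinate according to its condition: keep it, sum it over neighbours, or sum it over all vertices. By induction every $\Phi_z$ is invariant.

Finally, $s$ applications of part 3 give a bijection $V(G)^s\to V(H)^s$ that pairs matched tuples. Summing the function at the root yields $\hom(F,G)=\hom(F,H)$. ∎

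## D Proof of Main Results

*Proof of Theorem 3.4.* Both classes in the statement are closed under subdivision. For treewidth at most $s-1$ this is standard, since $d=2s$ forces $s\ge2$. For $\operatorname{la}\le s$, it suffices to subdivide one edge of $T\square K_s$. For an edge $(z,i)(z',i)$, subdivide $zz'$ in $T$. For an edge $(z,i)(z,j)$, attach a new leaf $z'$ to $z$ and route the edge through $(z',i)$ and $(z',j)$. In each case the subdivided graph is a minor of the new product.

For $s\ge2$, Proposition C.1 shows that the stated class is contained in $\mathcal S(h,d)$. For $s=1$ the class consists of forests. The stable colour of an ordinary vertex determines the multiset of colours of its ordinary neighbours. So $G^{+h}\equiv_dH^{+h}$ implies that colour refinement does not separate $G$ and $H$, and forests are counted.

Conversely, let $F$ lie outside the stated class. If $d>2s$, apply Lemma B.2 and Proposition B.3(a) with $t=s$. If $d=2s$, apply Lemma B.2 and Proposition B.3(b) with $t=s-1$. ∎

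*Proof of Theorem 3.5.* Sufficiency is Proposition C.1 with $s=k+1$. If $h\le k$ or $d\le2k+1$, then $\min\{h,\lfloor d/2\rfloor\}\le k$. Apply Proposition B.3(a) to $F_k$ with $t=k$. For $k\ge2$, every subdivision of $F_k$ has treewidth $k$. Hence $k$-FWL separates the resulting graphs $G$ and $H$. ∎

*Proof of Theorem 3.6.* Apply Proposition B.3(a) with $F=F_1=K_3$ and $h=t=1$. Then $B$ is a cycle of length $6d+3$, the graph $G$ consists of two copies of $B$, and $H$ is a cycle of length $n=12d+6$. Let $X,Y$ be $G^{+1},H^{+1}$ with labels forgotten. Thus $X$ consists of two wheels sharing a hub, $Y$ is one wheel, and $X\equiv_dY$.

Let $D$ have vertices $1,2$, an edge between them, and a loop at $1$. The categorical product $X\times D$ is a simple graph, and
$$\hom(F',X\times D)=\hom(F',X)\hom(F',D)\quad\text{for every }F'.$$
If the class $\mathcal F$ existed, we would get $X\equiv_{\mathcal F}Y$, then $X\times D\equiv_{\mathcal F}Y\times D$, and therefore $X\times D\equiv_5Y\times D$.

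For a rim vertex $v$ and the hub $a$, the vertices $(v,1),(v,2),(a,1),(a,2)$ have the distinct degrees $6,3,2n,n$. Label vertices by degree and delete those of degree 3. What remains is $G^{+2}$ and $H^{+2}$, so $G^{+2}\equiv_5H^{+2}$ by Lemma A.1. Since $\operatorname{la}(K_3)=2$, Theorem 3.4 gives $\hom(B,G)=\hom(B,H)$, a contradiction.

The final assertion follows because $\equiv_d$ implies $\equiv_5$. ∎

*Proof of Theorem 3.7.* Use the graphs of Appendix B, with $t=h+1$ for the first assertion, and with $F=F_k$ and $t=k$ for the second. Every admissible walk now has at most $t$ pieces, so every $R(W)$ is a component of $B-W$.

Suppose that deleting an interior vertex of $W$ leaves a walk $W'$. If that vertex is ordinary, a cover of $W$ restricts to a cover of $W'$, so $R(W)\subseteq R(W')$. If it is virtual, two pieces merge. A cover of $W'$ then gives a cover of $W$ with the same set of vertices, so $R(W)=R(W')$. Thus Lemma B.4 holds for deletions at every position.

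If $P\sim Q$, the witnessing isomorphism shows that a deletion leaves a path in $P$ exactly when it does in $Q$, and the results are related. The argument of Appendix B.4 pairs the insertions at each position over each $w$, since the isomorphism preserves adjacency to both neighbouring vertices. Cofaces of a path of positive length correspond bijectively to insertions. The induction of Lemma A.2 therefore applies, and the variant does not separate $G^{+h}$ from $H^{+h}$.

As before, $\hom(B,G)\ne\hom(B,H)$, and in the second case $\operatorname{tw}(B)=k$. ∎
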